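# Exponential bounds for testing tree tensor network states with local few-copy measurements and one-sided error

Claude

*Autonomous unpublished manuscript*

## Abstract

The product test measures two copies of a state at a time, acts on each site separately, and never rejects a product state. Lovitz and Lowe gave a test with one-sided error for tree tensor network states (TTNS) of bond dimension $r$ on $n$ sites. It measures $r+1$ copies at a time and uses $O(n^r)$ copies for fixed $r$ and distance, but its measurements are entangled across the sites. We study the cost of removing this entanglement, at any fixed distance $\varepsilon\le 1/\sqrt2$.

We first consider matrix product states on $n$ qubits with any fixed bond dimension $r\ge1152$. We prove that an adaptive test with one-sided error requires $2^{\Omega(n)}$ copies if it measures a constant number of copies at a time using local operations and classical communication between the sites. The bound persists when each measurement may entangle a small constant fraction of the sites. For general trees, fixed $r\ge1152^2$, and $(r+1)$-copy measurements that entangle $r$ sites, we show that the one-sided copy complexity is $2^{\Theta(h)}$ up to factors polynomial in $n$. Here $h$ is the size of the smaller side of the most balanced edge cut. In contrast, site-by-site few-copy measurements need only polynomially many copies when $r=2$, and for every fixed $r$ if two-sided error is allowed.

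## 1 Introduction

A measurement on several copies of a many-body state can be entangled in two directions: across the copies and across the sites. The product test of Harrow and Montanaro [HM13] is economical in both. Each site performs a swap test on its two copies, and the outcomes are combined classically. The test also has *one-sided error*, so a rejection is a proof that the state is entangled. It is natural to ask whether a test of this kind can prove that a state is more entangled than a given bond dimension allows.

Much is known when the measurements are unrestricted. Building on the rank test of O'Donnell and Wright [OW15], Soleimanifar and Wright [SW22] tested matrix product states (MPS) of bond dimension $r$ on $n$ sites at distance $\varepsilon$ using $O(nr^2/\varepsilon^2)$ copies. Lovitz and Lowe [LL24] extended this to all trees, and proved a nearly matching lower bound for one-sided error when $r\ge2+\log n$. Wang [Wan26] has since obtained a nearly matching two-sided bound for MPS over a wide range of $r=\Omega(\log n)$.

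Each direction has also been studied separately. Product testing with no entanglement across copies is treated in [BCS+25, AB26]. Closest to our work, [LL24, Theorem 1.4] shows that for fixed $r\ge2$ and small fixed $\varepsilon$, the one-sided copy complexity of testing TTNS with $(r+1)$-copy measurements lies between $\Omega(n^{r-1})$ and $O(n^r)$. That test applies the antisymmetric projector to an entire side of an edge, which may contain half of the sites. In the other direction, Chen, Wang and Zhang [CWZ24] showed that entanglement across sites is unnecessary when there are only two sites: a property of the Schmidt coefficients can be tested optimally at one of them.

Thus locality costs nothing when $r=1$ or $n=2$. We show that for one-sided few-copy tests on long chains, its cost is exponential once $r$ exceeds a universal constant. To our knowledge, all earlier lower bounds applicable to this task are polynomial in $n$ for fixed $r$.

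### 1.1 Summary of results

For a tree $G$ on $n\ge2$ vertices, let $\mathsf{TTNS}(G,r)$ be the set of pure states with Schmidt-rank at most $r$ across every edge. If deleting the edge $e$ leaves components $L_e$ and $R_e$, put
$$h(G):=\max_e\ \min\{|L_e|,|R_e|\}.$$
This equals $1$ for a star and $\lfloor n/2\rfloor$ for a path. It is at least $(n-1)/\Delta$ for a tree of maximum degree $\Delta$.

An *$(\ell,k)$-measurement* acts on $\ell$ copies and entangles at most $k$ sites, which may depend on the outcome (Definition 2.1). The case $k=1$ consists of the measurements that are separable across the sites. It includes local operations and classical communication (LOCC).

**Copy complexity with one-sided error.** Our main result is the following lower bound.

**Theorem 1.1.** *There is a universal constant $c>0$ with the following property. Let $G$ be a tree with all physical dimensions at least $2$, let $h=h(G)$, and let $\varepsilon\in(0,1/\sqrt2]$. Suppose that $r\ge1152^2$, or that $G$ is a path and $r\ge1152$. If*
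$$r+1\le\ell\le\Big(\frac{ch}{\log r}\Big)^{1/8}\qquad\text{and}\qquad k\le\frac{ch}{\ell\log r},$$
*then every test for $\mathsf{TTNS}(G,r)$ with one-sided error that uses adaptive $(\ell,k)$-measurements requires at least $\exp\big(ch/(\ell\log r)\big)$ copies.*

For fixed $r$ and $\ell$, the exponent has the right order as soon as $k\ge r$.

**Theorem 1.2.** *For every $r$ there is a constant $C_r$ such that, for every tree $G$ and all physical dimensions, $\mathsf{TTNS}(G,r)$ can be tested with one-sided error using nonadaptive $(r+1,r)$-measurements and $C_r^{h(G)}(n/\varepsilon^2)^r$ copies.*

The bounds of [LL24] are the same for all trees on $n$ vertices. In our setting, the two theorems show that the shape of the tree decides whether testing is efficient.

**Corollary 1.3.** *Fix $r\ge1152^2$, $\ell\ge r+1$, $k\ge r$ and $\varepsilon\in(0,1/\sqrt2]$. Let $(G_n)$ be a sequence of trees on $n$ vertices with physical dimensions at least $2$. The one-sided copy complexity of testing $\mathsf{TTNS}(G_n,r)$ with $(\ell,k)$-measurements is polynomial in $n$ if and only if $h(G_n)=O(\log n)$. For trees of bounded degree it is $2^{\Theta(n)}$, even if $k$ is raised to $c'n$ for a small enough constant $c'>0$. For paths, $r\ge1152$ suffices.*

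**Hiding an arbitrary state.** Theorem 1.1 follows from a more general construction. Given an $m$-qubit state $|\chi\rangle$, arrange its qubits on a line and insert $K$ adjacent pairs of qubits before each of them, each pair in the state
$$|\eta\rangle=\sqrt{1-1/\ell}\,|00\rangle+\sqrt{1/\ell}\,|11\rangle .$$
Call the resulting state on $m(2K+1)$ qubits $|\psi_\chi\rangle$.

**Theorem 1.4.** *Let $\ell\ge2$, $K\ge40000\,\ell^8$ and $k\le K/(24\ell)$. Suppose an algorithm performs $R$ adaptive $(\ell,k)$-measurements and accepts every MPS of bond dimension at most $1152$ with certainty. Then for every $|\chi\rangle$, it rejects $|\psi_\chi\rangle$ with probability at most $Rm\,\mathrm e^{-K/(100\ell)}$.*

For example, take $\ell$ and $k$ fixed and $m=\Theta(\sqrt n)$. Then $2^{\Omega(\sqrt n)}$ copies are needed even to tell bond dimension $1152$ apart, with one-sided error, from one known state with $\Omega(\sqrt n)$ ebits across the middle cut.

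**Efficient site-by-site tests.** Theorem 1.1 needs both one-sided error and some lower bound on $r$.

**Theorem 1.5.** *For every tree $G$ and all physical dimensions, the following hold.*

1. *$\mathsf{TTNS}(G,2)$ can be tested with one-sided error using nonadaptive $(4,1)$-measurements and $O(n^2/\varepsilon^4)$ copies.*
2. *For fixed $r$, $\mathsf{TTNS}(G,r)$ can be tested with two-sided error using nonadaptive $(r+1,1)$-measurements and $O((n/\varepsilon^2)^{2r})$ copies.*

The first item matches the copy count of the three-copy test in [LL24], with no quantum communication between sites. The second applies the standard method of estimating moments by measuring permutations [EAO+02, DPSZ12].

### 1.2 Overview of techniques

We start from the irreducibility argument behind [LL24, Theorem 1.3]. It implies that a one-sided test can reject only after seeing a single outcome that is impossible for every MPS. Given a typical outcome on $\psi_\chi$, we must therefore build an MPS of constant bond dimension that can also produce it.

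The difficulty is that an MPS uses the same tensors in all $\ell$ copies. Contracting these tensors with the outcome vector breaks this symmetry, and we use the inserted pairs to exploit that. The tester can always preserve an abelian group of permutations, since commuting permutations can be measured site by site. We show that it typically preserves no more: each run of $K$ pairs implements, up to linear combinations, every operator on $\ell$ copies of a bond register that commutes with a certain abelian group. The argument resembles individualization and colour refinement in graph isomorphism.

Different runs may preserve different groups. To align them we pass a register along the chain, which serves as a quantum reference frame [BRS07] for the order of the copies. The key fact is that this register can have dimension $36$, whatever the value of $\ell$: for any two abelian groups $A,B\le\mathfrak S_\ell$, the identity on $(\mathbb C^{36})^{\otimes\ell}$ lies outside the span of the other permutations in $BA$. With the runs aligned, linear combinations of MPS can produce $|\chi\rangle^{\otimes\ell}$ one site at a time.

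For Theorem 1.2, we make quantitative a contraction argument of the kind used by Draisma and Kuttler [DK14] for tensors of bounded rank.

### 1.3 Open questions

We have not optimized the constants, and we do not know what happens on paths for $3\le r<1152$. We also leave open whether polynomially many copies suffice for one-sided LOCC tests when $\ell$ is unrestricted. Finally, Theorem 1.2 entangles $r$ sites. Is there a comparable upper bound with $k=1$ for $r\ge3$?

## 2 Preliminaries

### 2.1 Notation

Site $v$ has a finite-dimensional Hilbert space $\mathcal H_v$. For $g\in\mathfrak S_\ell$, the operator $W_g$ permutes $\ell$ copies of a space that will be clear from context. We write $[\,\cdot\,]$ for the indicator of a statement, and $[\ell]=\{1,\dots,\ell\}$.

The $j$th elementary symmetric polynomial in the eigenvalues of a density matrix $\rho$ is denoted $\sigma_j(\rho)$. It equals the trace of $\rho^{\otimes j}$ on the antisymmetric subspace, and it vanishes exactly when $\operatorname{rank}\rho<j$. The reduced state on one side of an edge $e$ is denoted $\rho_e$.

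An MPS of bond dimension at most $r$ is a vector with amplitudes $\langle0|S^{(n)}_{x_n}\cdots S^{(1)}_{x_1}|0\rangle$, where the $S^{(v)}_x$ are $r\times r$ matrices. Smaller matrices may be padded with zeros.

### 2.2 Testing with local few-copy measurements

**Definition 2.1.** An *$(\ell,k)$-measurement* is a finite POVM on $\bigotimes_v\mathcal H_v^{\otimes\ell}$ whose elements are finite sums of operators $|f\rangle\langle f|$ with
$$|f\rangle=|f_J\rangle\otimes\bigotimes_{v\notin J}|f_v\rangle,\qquad |J|\le k .$$
Here $|f_v\rangle\in\mathcal H_v^{\otimes\ell}$, the vector $|f_J\rangle$ on the sites in $J$ is arbitrary, and $J$ may vary from term to term.

This covers LOCC supplemented by unlimited quantum communication among $k$ adaptively chosen sites. Refining a measurement can only help the tester, so in the lower bound we regard the vectors $f$ themselves as the outcomes.

A test applies such measurements to fresh copies in successive rounds, keeping only classical information between rounds. It has one-sided error if it accepts every state in the property with certainty, and rejects with probability at least $1/3$ every pure state at trace distance at least $\varepsilon$ from the property. With two-sided error, it must be correct with probability at least $2/3$ in both cases.

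Call $f$ a *witness* if $\langle f|\varphi^{\otimes\ell}\rangle=0$ for every MPS $|\varphi\rangle$ of bond dimension at most $1152$. The next lemma is the form of the irreducibility argument of [LL24] that we need.

**Lemma 2.2.** *If an adaptive algorithm accepts every MPS of bond dimension at most $1152$ with certainty, then every transcript on which it can reject contains a witness.*

*Proof.* For such a transcript $f^1,\dots,f^R$, the product $\prod_s\langle f^s|\varphi^{\otimes\ell}\rangle$ vanishes for all these MPS. Each factor is a polynomial in the entries of the matrices defining $\varphi$. A polynomial ring has no zero divisors, so one factor vanishes identically. ∎

### 2.3 States far from TTNS

Let $\delta_e$ be the sum of all but the $r$ largest eigenvalues of $\rho_e$. If $\psi$ is $\varepsilon$-far from $\mathsf{TTNS}(G,r)$, then
$$\sum_e\delta_e\ge\varepsilon^2/2 .\tag{1}$$
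This is shown in the proof of [LL24, Corollary 3.3], using [Hac19, Theorem 11.58].

**Lemma 2.3.** *If $\psi$ is $\varepsilon$-far from $\mathsf{TTNS}(G,r)$ and $e$ is a uniformly random edge, then*
$$\mathbb E_e\,\sigma_{r+1}(\rho_e)\ge\mu_r:=\frac{1}{(r+1)!}\Big(\frac{\varepsilon^2}{2n}\Big)^r .$$

*Proof.* The quantity $(r+1)!\,\sigma_{r+1}(\rho_e)$ is the probability that $r+1$ independent samples from the spectrum of $\rho_e$ are distinct. Each sample after the first avoids its predecessors with conditional probability at least $\delta_e$, so this probability is at least $\delta_e^r$. Now use (1) and convexity. ∎

## 3 Test for TTNS that entangles $r$ sites

Put $q=r+1$. For a set $X$ of sites, let $\Pi_X$ be the product over $v\in X$ of the projectors onto the symmetric subspace of $\mathcal H_v^{\otimes q}$.

**Lemma 3.1.** *There is a constant $c_r\in(0,1]$ such that for every set $L$ of sites and every $\omega=w_1\wedge\dots\wedge w_q$ with $w_i\in\bigotimes_{v\in L}\mathcal H_v$,*
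$$\sum_J\|\Pi_{L\setminus J}\,\omega\|^2\ge c_r^{|L|}\|\omega\|^2,$$
*where $J$ ranges over the subsets of $L$ of size $\min\{r,|L|\}$.*

*Proof.* Assume $\omega\ne0$, and let $\mathcal S=\operatorname{span}\{w_1,\dots,w_q\}$.

*Step 1: in any tensor product, one can contract all but at most $r$ factors injectively on a $q$-dimensional subspace $\mathcal S$.* For a tuple $x=(x_v)$ of covectors, let $\mathcal S_J(x)\subseteq\mathcal S$ be the kernel of contraction by $x_v$ at every $v\notin J$. Let $d_J$ be its dimension for generic $x$, so that $d_\emptyset=r$.

Suppose $d_{J\cup\{v\}}=d_J$ for every $v$. Then for generic $x$ we have $\mathcal S_J(x)=\mathcal S_{J\cup\{v\}}(x)$, which does not depend on $x_v$. Changing one coordinate at a time gives $\mathcal S_J(x)=\mathcal S_J(x')$ for a generic pair $x,x'$. Elements of this space vanish under a generic full contraction, so $d_J=0$. Hence, as long as $d_J>0$, we can lower it by adding one factor to $J$. This proves Step 1.

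*Step 2: the lemma holds when all sites have dimension $q$.* We use induction on $|L|$, the case $|L|\le r$ being trivial. If $|L|\ge q$, fix $q$ sites and merge the others into one factor. The support of $\mathcal S$ on that factor has dimension at most $q^{q+1}$, so we may regard it as a fixed space.

By Step 1, some contraction at one of the $q$ sites $v$ is injective on $\mathcal S$. This implies $\Pi_{\{v\}}\omega\ne0$. The unit decomposable vectors in a fixed exterior power form a compact set. Therefore some $v$ satisfies $\|\Pi_{\{v\}}\omega\|^2\ge c_0\|\omega\|^2$, where $c_0\in(0,1]$ depends only on $r$.

Write $\Pi_{\{v\}}=\int|x\rangle\langle x|^{\otimes q}\,\mathrm dx$ for a suitable positive measure. Each $\omega_x=\langle x|^{\otimes q}\omega$ is a wedge of $q$ vectors on $L\setminus\{v\}$. By induction,
$$\sum_{J\not\ni v}\|\Pi_{L\setminus J}\,\omega\|^2\ge c_0^{|L|-1}\int\|\omega_x\|^2\,\mathrm dx\ge c_0^{|L|}\|\omega\|^2 .$$

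*Step 3: general dimensions.* Let $M=\bigotimes_vM_v$, where the $M_v:\mathcal H_v\to\mathbb C^q$ have independent standard complex Gaussian entries. Wick's formula gives
$$\mathbb E\,(M_v^\dagger M_v)^{\otimes q}=\sum_{g\in\mathfrak S_q}q^{\operatorname{cycles}(g)}W_g .$$
On the isotypic component $\lambda\vdash q$, this operator is the scalar $\prod_{(i,j)\in\lambda}(q+j-i)$, which lies in $[1,(2q)^q]$. The map $M^{\otimes q}$ intertwines the symmetric projectors. Applying Step 2 to $M^{\otimes q}\omega$ and taking expectations gives
$$(2q)^{q|L|}\sum_J\|\Pi_{L\setminus J}\,\omega\|^2\ge c_0^{|L|}\,\mathbb E\|M^{\otimes q}\omega\|^2\ge c_0^{|L|}\|\omega\|^2 .\qquad∎$$

*Proof of Theorem 1.2.* In each round, choose a random edge $e$, let $L$ be its smaller side, and choose a random $J\subseteq L$ of size $\min\{r,|L|\}$. The sites in $J$ jointly measure the antisymmetric projector on $q$ copies. Every other site in $L$ measures its own symmetric projector. Reject if all these projections succeed.

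The rejecting projector has range inside the antisymmetric subspace of $L$, so a TTNS is never rejected. On that subspace it agrees with $\Pi_{L\setminus J}$. Moreover, the restriction of $\rho_e^{\otimes q}$ to that subspace is diagonal in a basis of wedges and has trace $\sigma_q(\rho_e)$.

There are at most $2^{|L|}$ choices of $J$. By Lemmas 3.1 and 2.3, one round therefore rejects an $\varepsilon$-far state with probability at least $(c_r/2)^{h(G)}\mu_r$. Repeating the round proves the theorem. ∎

## 4 Lower bound for testing TTNS

### 4.1 Typical outcomes on the hard instance

We work with the state $\psi_\chi$ and the parameters of Theorem 1.4. The qubits of $\chi$ are *core qubits*, the inserted pairs are *dimers*, and the $K$ dimers before a core qubit form a *segment*.

Fix an outcome $f$, with its set $J$. A dimer $t=(u,v)$ is *free* if $u,v\notin J$. Let $|1_i\rangle\in(\mathbb C^2)^{\otimes\ell}$ be the basis vector with a $1$ in copy $i$ only. For a free dimer define
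$$\alpha_t(i)=\langle f_u|1_i\rangle,\qquad\beta_t(p)=\langle f_v|1_p\rangle,\qquad\Phi_t(i,p)=\alpha_t(i)\beta_t(p).$$

A *label* is an ordered pair $(p,i)$ of distinct elements of $[\ell]$. A free dimer *separates* this label if $\Phi_t(p,p)\ne\Phi_t(i,p)$. An interval of dimers is *rich* if every label is separated by more than $\ell^4$ of its dimers. The outcome $f$ is *typical* if every segment contains $\ell^3$ disjoint rich intervals.

**Lemma 4.1.** *An $(\ell,k)$-measurement of $\psi_\chi^{\otimes\ell}$ gives an atypical outcome with probability at most $m\,\mathrm e^{-K/(100\ell)}$.*

*Proof.* Suppose a given segment does not contain $\ell^3$ disjoint rich intervals. Scan it from the left, repeatedly cutting off the shortest rich initial interval. This divides it into at most $\ell^3$ intervals. Each of them either is not rich, or ceases to be rich when its last dimer is removed. So each has a label that it separates at most $\ell^4+1$ times. Assign this label to all its dimers.

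There are at most $(K\ell^2)^{\ell^3}\le K^{2\ell^3}$ possible assignments. Fix one. If dimer $t$ has label $(p,i)$, let $Q_t$ be the projector onto
$$\tfrac1{\sqrt2}\big(|1_p\rangle-|1_i\rangle\big)\otimes|1_p\rangle$$
on the $\ell$ copies of $t$. If $t$ is free and does not separate its label, then $Q_t|f\rangle=0$. For an outcome giving our assignment, this holds for all but at most $2\ell^7+k\le K/(12\ell)$ dimers of the segment.

All such outcomes thus lie in the spectral subspace of $\sum_tQ_t$ with eigenvalues at most $K/(12\ell)$. The sum of their POVM elements is supported there and is at most the identity, so it is at most the spectral projector.

In the state $\psi_\chi^{\otimes\ell}$, the observable $\sum_tQ_t$ is binomial with $K$ trials and success probability
$$\frac1{2\ell}\Big(1-\frac1\ell\Big)^{\ell-1}\ge\frac1{6\ell}.$$
By the Chernoff bound, the outcomes giving our assignment have total probability at most $\mathrm e^{-K/(48\ell)}$. Since $\ln K\le\sqrt K$ and $\sqrt K\ge200\ell^4$, we have $2\ell^3\ln K\le K/(100\ell)$. A union bound over assignments and segments finishes the proof. ∎

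The remaining task is to prove the following.

**Proposition 4.2.** *If $f$ is typical and $\langle f|\psi_\chi^{\otimes\ell}\rangle\ne0$, then $f$ is not a witness.*

We fix such an $f$ until the proposition is proved.

### 4.2 Operators realized by a segment

Our MPS will have bond space
$$\mathcal B=\mathcal D\otimes(\mathbb C^2)^{\otimes3},\qquad\mathcal D=\mathbb C^{36}\otimes\mathbb C^2,$$
except between the two sites of a dimer, where it has $\mathcal B\otimes\mathbb C^2$. The latter has dimension $1152$. The factors of $\mathcal D$ are the *frame* and the *output*. The three other qubits are the *flag*, the *anchor* and the *cursor*. A copy carries a flag, anchor or cursor if the corresponding qubit is in the state $|1\rangle$.

At a free dimer $t=(u,v)$, choose MPS matrices $S_0,S_1:\mathcal B\to\mathcal B\otimes\mathbb C^2$ and $S_0',S_1':\mathcal B\otimes\mathbb C^2\to\mathcal B$. Contracting $\ell$ copies of them with $f_u$ and $f_v$ gives the operator
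$$\sum_{x,x'\in\{0,1\}^\ell}\langle f_u|x\rangle\langle f_v|x'\rangle\ \bigotimes_{i=1}^\ell S'_{x'_i}S_{x_i}\tag{2}$$
on $\mathcal B^{\otimes\ell}$. Let $\mathcal R_t$ be the linear span of these operators. An interval *realizes* an operator if that operator is a linear combination of ordered products with one factor from $\mathcal R_t$ for each free dimer $t$ in the interval.

We use three facts about $\mathcal R_t$.

* It contains the identity. Indeed, the extra bond qubit can be used to prepare $\eta$ while $\mathcal B$ is left alone. Then (2) is the scalar $\langle f_u\otimes f_v|\eta^{\otimes\ell}\rangle$, which is nonzero because $\langle f|\psi_\chi^{\otimes\ell}\rangle\ne0$.
* It is closed under multiplication on either side by operators that commute with all $W_g$. Such operators are spanned by powers $Y^{\otimes\ell}$, and $Y$ can be absorbed into the matrices.
* It contains $\sum_{i,p}\Phi_t(i,p)X_iX'_p$, where $X$ and $X'$ project the cursor and the anchor onto $|1\rangle$, and subscripts specify copies. To see this, leave the extra bond qubit unused, take $S_0=S_0'=\mathbb 1$, $S_1=zX$ and $S_1'=z'X'$, and extract the coefficient of $zz'$ in (2).

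The second fact lets us create an anchor or cursor in an equal superposition over the flagged copies. It also lets us apply a fixed operator at the cursor's location, and remove an anchor or cursor wherever it is. Each of these operations has the form $\sum_iY_i$.

For a set $T$ of free dimers, write $\Phi_T=(\Phi_t)_{t\in T}$. Call $T$ a *window* if it satisfies two conditions:

* every label is separated by some $t\in T$;
* whenever $\Phi_T$ differs at two points of $[\ell]^2$, at least $\ell^2$ of its coordinates differ there.

A union of windows is a window.

**Lemma 4.3.** *Every rich interval contains a window. If an interval contains a window $T$, then for every function $F$ it realizes an operator that multiplies by $F(\Phi_T(i,p))$ on states with a single cursor at $i$ and a single anchor at $p$.*

*Proof.* Start with all free dimers in the rich interval. While two points of $[\ell]^2$ are distinguished by at least one but fewer than $\ell^2$ remaining dimers, delete those dimers. Each step reduces the number of level sets of $\Phi_T$. Thus fewer than $\ell^4$ dimers are deleted in total, and what remains is a window.

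For the second claim, fix $z\in[\ell]^2$. For each $z'$ with $\Phi_T(z')\ne\Phi_T(z)$, choose a dimer $t(z')\in T$ that distinguishes them. There are fewer than $\ell^2$ such points, so these dimers can be taken distinct. The product
$$\prod_{z'}\frac{\Phi_{t(z')}(i,p)-\Phi_{t(z')}(z')}{\Phi_{t(z')}(z)-\Phi_{t(z')}(z')}$$
is realized by the first and third facts above. It equals $[\Phi_T(i,p)=\Phi_T(z)]$. Linear combinations of these indicators give every $F$. ∎

For $U\subseteq[\ell]$, let $|U\rangle$ be the state with flags exactly on $U$ and with no anchor or cursor.

**Lemma 4.4.** *Let $U\ne\emptyset$, and let $I$ be an interval containing $\ell^2$ disjoint rich intervals. There are a nonempty $O\subseteq U$ and an abelian group $A$ of permutations of $O$ with the following property. For every operator $Y$ on $\mathcal D^{\otimes O}$ that commutes with $A$, the interval $I$ realizes an operator mapping*
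$$|\xi\rangle|U\rangle\longmapsto(Y|\xi\rangle)\,|U\setminus O\rangle\qquad\text{for all }|\xi\rangle\in\mathcal D^{\otimes\ell}.$$

*Proof.* Choose a window in each rich interval, and divide these windows into $\ell$ consecutive batches of $\ell$. Begin by creating an anchor. We maintain the anchor in a superposition $\sum_{p\in P}c_p|1_p\rangle$ with $\emptyset\ne P\subseteq U$ and all $c_p>0$. Initially $P=U$.

*Step 1: restricting the anchor.* Let $T$ be the union of the windows in the current batch. Define the *profile* of $p$ to be the multiset $\{\Phi_T(i,p):i\in U\}$.

Suppose the profile is not constant on $P$. Then some value has a multiplicity $N(p)$ that is not constant on $P$. We can multiply the anchor amplitudes by $N(p)$ by creating a cursor, applying the indicator of that value with Lemma 4.3, and removing the cursor. Subtracting a multiple of the identity, we can instead multiply by $N(p)-\min_PN$. This replaces $P$ by a nonempty proper subset and keeps the coefficients positive. We then move to the next batch.

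This happens at most $\ell-1$ times. So we reach a batch $T_1,\dots,T_\ell$, with union $T$, whose profile is constant on $P$.

*Step 2: the abelian group.* Fix $p_0\in P$. Let $T^\circ$ consist of the $t\in T$ with $\Phi_t(i,p_0)\ne0$ for some $i\in U$. Since the profile is constant, $\beta_t$ is nowhere zero on $P$ for $t\in T^\circ$, while $\Phi_t$ vanishes on $U\times P$ for $t\in T\setminus T^\circ$. Define
$$\alpha(i)=(\alpha_t(i))_{t\in T^\circ},\qquad\gamma_p=\big(\beta_t(p_0)/\beta_t(p)\big)_{t\in T^\circ}\quad(p\in P).$$
Equality of the profiles says that coordinatewise multiplication by $\gamma_p$ preserves the multiset $\{\alpha(i):i\in U\}$. Let $\Gamma$ be the abelian group generated by the $\gamma_p$, and set
$$O=\{i\in U:\alpha(i)\in\Gamma\alpha(p_0)\}.$$

Let $\alpha^j(i)$ be the restriction of $\alpha(i)$ to the coordinates in $T_j\cap T^\circ$. The window $T_j$ separates $(p_0,i)$ for every $i\in U\setminus\{p_0\}$, and any dimer that does so lies in $T^\circ$. Hence $\alpha^j(p_0)$ occurs exactly once in the multiset $\{\alpha^j(i):i\in U\}$. The group $\Gamma$ preserves this multiset too, so $\alpha^j(i)$ occurs exactly once in it for every $i\in O$.

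In particular, $\alpha$ is injective on $O$, and $\Gamma$ induces an abelian group $A$ of permutations of $O$. Let $g_p\in A$ be induced by $\gamma_p$. For all $j\in[\ell]$, $p\in P$, $i\in O$ and $i'\in U$, we obtain
$$\Phi_{T_j}(i',p)=\Phi_{T_j}(i,p_0)\iff\alpha^j(i')=\alpha^j(g_p(i))\iff i'=g_p(i).\tag{3}$$

*Step 3: applying the operator.* Write $O=\{i_1,\dots,i_s\}$, and first take a product $Y=\bigotimes_jY^{(j)}$, where $Y^{(j)}$ acts on copy $i_j$. In window $T_j$, create a cursor and multiply by
$$[\Phi_{T_j}(i',p)=\Phi_{T_j}(i_j,p_0)],$$
where $i'$ and $p$ are the positions of the cursor and the anchor. By (3), this places the cursor at $g_p(i_j)$, which is still flagged. Apply $Y^{(j)}$ there, lower that flag, and remove the cursor.

After doing this for $j=1,\dots,s$, remove the anchor. In every branch the flags now lie on $U\setminus O$, and the operator applied to $|\xi\rangle$ is
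$$\sum_{p\in P}c_p\,W_{g_p}YW_{g_p}^{-1}.$$
By linearity this is realized for every $Y$. If $Y$ commutes with $A$, it equals $(\sum_pc_p)Y$, and $\sum_pc_p>0$. ∎

**Corollary 4.5.** *For each segment there is an abelian group $H\le\mathfrak S_\ell$ with the following property. For every $Y$ on $\mathcal D^{\otimes\ell}$ that commutes with $H$, the segment realizes an operator mapping $|\xi\rangle|\emptyset\rangle\mapsto(Y|\xi\rangle)|\emptyset\rangle$ for all $|\xi\rangle$.*

*Proof.* Raise all flags, and apply Lemma 4.4 on successive intervals until none remain. This takes at most $\ell$ applications, so $\ell^3$ rich intervals suffice. The sets $O$ partition $[\ell]$. Let $H$ be the direct product of the corresponding groups $A$. Its commutant is the tensor product of their commutants, so the claim follows by linearity. ∎

### 4.3 Aligning two abelian groups

Let $\mathcal F_s$ be the span of the functions $g\mapsto\langle\zeta'|W_g|\zeta\rangle$ on $\mathfrak S_\ell$, with $\zeta,\zeta'\in(\mathbb C^s)^{\otimes\ell}$. Equivalently, it is spanned by the functions
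$$g\longmapsto\prod_{x\in[\ell]}\zeta_x\cdot\zeta'_{g(x)},\qquad\zeta_x,\zeta'_x\in\mathbb C^s,\tag{4}$$
where the dot product is bilinear. The space $\mathcal F_s$ is closed under the substitution $g\mapsto g^{-1}$, and $\mathcal F_s\mathcal F_{s'}\subseteq\mathcal F_{ss'}$.

**Lemma 4.6.** *For any abelian groups $A,B\le\mathfrak S_\ell$, there is a $\kappa\in\mathcal F_{36}$ such that $\kappa(b^{-1}a)=[a=b]$ for all $a\in A$ and $b\in B$.*

We use an interpolation claim, which is an elementary relative of the linear independence results for product vectors in [LP23]. Its hypothesis will be checked by self-correction, in the style of [BLR93].

**Claim 4.7.** *Let $X$ be a finite set, let $w:X\to\mathbb C$, and let $\mathcal G$ be a finite family of other functions on $X$. Suppose that for every $S\subseteq X$, at most $2|S|$ members of $\mathcal G$ agree with $w$ outside $S$. Then there are polynomials $q_x$ of degree at most $2$ such that $\prod_xq_x(w(x))=1$ and $\prod_xq_x(w'(x))=0$ for every $w'\in\mathcal G$.*

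*Proof.* By Hall's theorem, we can assign to each $w'$ a point where it differs from $w$, using no point more than twice. Let $q_x$ equal $1$ at $w(x)$ and vanish at $w'(x)$ for each $w'$ assigned to $x$. ∎

*Proof of Lemma 4.6.* We repeatedly use the fact that an element of an abelian permutation group which fixes a point also fixes that point's orbit pointwise.

*Step 1: forcing $a$ to preserve each orbit of $B$.* Choose $w:[\ell]\to\mathbb C$ whose level sets are the orbits of $B$. Fix an orbit $X$ of $A$. Let $\mathcal G$ consist of the distinct restrictions $(w\circ a)|_X$ other than $w|_X$. For $S\subseteq X$, put
$$Z=\{a|_X:\ w(ax)=w(x)\text{ for all }x\in X\setminus S\}.$$
If $|Z|\le2|S|$, the hypothesis of Claim 4.7 holds for $S$.

Otherwise take $a\in Z$ and $x\in X$. The points $a'^{-1}x$ for $a'\in Z$ are distinct, so one of them, $x_0$, lies outside $S\cup a^{-1}S$. With the corresponding $a'$,
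$$w(x)=w(a'x_0)=w(x_0)=w(ax_0)=w(a'ax_0)=w(ax).$$
So no member of $\mathcal G$ agrees with $w$ outside $S$, and the hypothesis again holds.

Apply Claim 4.7 on every orbit of $A$, and set $\kappa_1(g)=\prod_xq_x(w(gx))$. This has the form (4), with $\zeta_x$ the coefficient vector of $q_x$ and $\zeta'_y=(1,w(y),w(y)^2)$. Thus $\kappa_1\in\mathcal F_3$. Since $w$ is invariant under $B$,
$$\kappa_1(b^{-1}a)=[\,a\text{ preserves each orbit of }B\,].$$
Exchanging the groups and inverting the argument gives $\kappa_2\in\mathcal F_3$ with
$$\kappa_2(b^{-1}a)=[\,b\text{ preserves each orbit of }A\,].$$

*Step 2: forcing equality.* A *cell* is a nonempty intersection of an orbit of $A$ with an orbit of $B$. By Step 1 we need only consider $a$ and $b$ that preserve every cell, and we restrict to these from now on.

Mark one point $p_C$ in each cell $C$, and now let $w:[\ell]\to\mathbb C$ be injective. Fix a cell and put $X=C\setminus\{p_C\}$. Let $\mathcal G$ consist of the restrictions $(w\circ b^{-1}a)|_X$ with $ap_C=bp_C$, other than $w|_X$. For $S\subseteq X$, put
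$$Z=\{(a|_C,b|_C):\ ax=bx\text{ for all }x\in C\setminus S\}.$$
In such a pair the first entry determines the second, because they agree at $p_C$.

Suppose $|Z|>2|S|$, and take $(a,b)\in Z$ and $x\in C$. As before, there is $(a',b')\in Z$ with $x_0=a'^{-1}x\notin S\cup a^{-1}S$. Then
$$ax=a'(ax_0)=b'(ax_0)=b'(bx_0)=b(b'x_0)=b(a'x_0)=bx .$$
So in this case no member of $\mathcal G$ agrees with $w$ outside $S$. Claim 4.7 therefore applies in every cell, and gives a polynomial $q_x$ for each unmarked point.

Define $\kappa_3\in\mathcal F_4$ by (4) as follows. At unmarked points, use the first three coordinates as in Step 1. At marked points, take $\zeta_x=\zeta'_x=(0,0,0,1)$. The permutation $g=b^{-1}a$ preserves the cells, so $\kappa_3(g)=0$ unless $g$ fixes every marked point. If it does, then
$$\kappa_3(g)=\prod_{x\text{ unmarked}}q_x(w(gx))=[a=b].$$
Hence $\kappa=\kappa_1\kappa_2\kappa_3\in\mathcal F_{36}$ has the required values. ∎

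### 4.4 Proof of the lower bound

*Proof of Proposition 4.2.* Consider the MPS with boundary vectors $|0\rangle$ and $\langle0|$ on $\mathcal B$ and the following tensors.

* At a free dimer, the matrices are arbitrary.
* At any other dimer, they prepare $\eta$ and act as the identity on $\mathcal B$.
* At a core qubit with physical index $x$, the matrix is $|0\rangle\langle x|$ on the output and the identity elsewhere. It moves the output to the physical site.

All these MPS have bond dimension at most $1152$.

Take $\ell$ copies of such an MPS, and contract with the factors of $f$ at the free dimers. What remains is a vector on the $\ell$ copies of the core, tensored with $\eta^{\otimes\ell}$ on each non-free dimer. Let $\mathcal C$ be the span of the core vectors obtained in this way.

It suffices to show that $|\chi\rangle^{\otimes\ell}\in\mathcal C$. Indeed, if $f$ were a witness, its remaining factor would annihilate every vector in $\mathcal C$ tensored with those copies of $\eta$. This would give $\langle f|\psi_\chi^{\otimes\ell}\rangle=0$, contrary to assumption.

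The core vector is multilinear in the operators (2). It therefore stays in $\mathcal C$ if each segment applies any operator that it realizes. Let $H_j$ be the group from Corollary 4.5 for segment $j$, and let that segment apply
$$Y_j=\sum_{g\in H_j}W_g\Big(|\zeta_j\rangle\langle\zeta'_{j-1}|\otimes|y_j\rangle\langle0|^{\otimes\ell}\Big)W_g^{-1},$$
which commutes with $H_j$. Here $\zeta_j,\zeta_j'\in(\mathbb C^{36})^{\otimes\ell}$ are frame vectors and $y_j\in(\mathbb C^2)^{\otimes\ell}$ is an output vector. They are arbitrary, except that $\zeta_0'=\zeta_m=|0\rangle^{\otimes\ell}$. We find that $\mathcal C$ contains
$$\sum_{g_1\in H_1,\dots,g_m\in H_m}\ \prod_{j=1}^{m-1}\langle\zeta'_j|W_{g_{j+1}^{-1}g_j}|\zeta_j\rangle\ \bigotimes_{j=1}^mW_{g_j}|y_j\rangle .$$

By taking linear combinations over each pair $(\zeta_j,\zeta_j')$, we may replace the $j$th scalar factor by any function in $\mathcal F_{36}$ evaluated at $g_{j+1}^{-1}g_j$. Lemma 4.6 lets us make it $[g_j=g_{j+1}]$. With $H=\bigcap_jH_j$, it follows that
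$$\sum_{g\in H}\ \bigotimes_{j=1}^mW_g|y_j\rangle\in\mathcal C\qquad\text{for all }y_1,\dots,y_m .$$
By linearity, $\mathcal C$ contains every core vector that is invariant under the simultaneous action of $H$ on the copies. In particular, it contains $|\chi\rangle^{\otimes\ell}$. ∎

*Proof of Theorem 1.4.* By Proposition 4.2, any witness that has positive probability on $\psi_\chi$ is atypical. By Lemma 4.1, each round therefore yields a witness with probability at most $m\,\mathrm e^{-K/(100\ell)}$, conditioned on any history. Apply Lemma 2.2 and a union bound over the rounds. ∎

*Proof of Theorem 1.1.* Choose an edge $e=(u,v)$ with at least $h$ vertices on each side. List the vertices in depth-first preorder from $u$, visiting the subtree of $v$ last. The two sides of $e$ are then a prefix and a suffix of the list. Every edge cuts off an interval, so an MPS of bond dimension $1152$ in this order lies in $\mathsf{TTNS}(G,1152^2)$. If $G$ is a path, use its natural order instead. In both cases the test accepts all these MPS with certainty.

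Set $m=2\lceil\log_2(2r)\rceil$ and $K=\lfloor h/m\rfloor-1$. Let $\chi$ be maximally entangled between its first and last $m/2$ qubits. Since $(m/2)(2K+1)\le h$, we can place $\psi_\chi$ on consecutive sites with half of it on each side of $e$. We use a two-dimensional subspace at each of these sites, and put all other sites in $|0\rangle$. Restricting an $(\ell,k)$-measurement to these subspaces gives an $(\ell,k)$-measurement on the qubits of $\psi_\chi$.

No dimer crosses $e$, so the state has $2^{m/2}\ge2r$ equal Schmidt coefficients across $e$. By the Eckart–Young theorem, its squared overlap with any state of Schmidt-rank at most $r$ across $e$ is at most $1/2$. It is therefore $(1/\sqrt2)$-far from $\mathsf{TTNS}(G,r)$.

If $c$ is small enough, the hypotheses on $\ell$ and $k$ imply those of Theorem 1.4, and $K=\Omega(h/\log r)$. To reject with probability $1/3$, the number of rounds must then satisfy
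$$R\ge\frac{\mathrm e^{K/(100\ell)}}{3m}\ge\mathrm e^{K/(200\ell)}\ge\exp\Big(\frac{ch}{\ell\log r}\Big).$$
The middle inequality holds because $r<\ell$ gives $3m\le\mathrm e^\ell\le\mathrm e^{K/(200\ell)}$. ∎

## 5 Site-by-site tests

*Proof of Theorem 1.5.* For the first item, choose a random edge $e$ and take four copies. Each site in $L_e$ measures the commuting observables $W_{(12)}$ and $W_{(34)}$. Each site in $R_e$ measures $W_\tau$, where $\tau=(13)(24)$. For each of the three permutations, multiply the signs reported by the sites. Reject if all three products are $-1$.

On $|\psi\rangle^{\otimes4}$, applying $\tau$ to $R_e$ has the same effect as applying it to $L_e$. The rejection probability is therefore
$$\operatorname{Tr}\left(\rho_e^{\otimes4}\cdot\frac{\mathbb 1-W_{(12)}}2\cdot\frac{\mathbb 1-W_{(34)}}2\cdot\frac{\mathbb 1-W_\tau}2\right).$$
The product of the three factors is the projector onto $\wedge^2(\wedge^2\mathcal H_{L_e})$. If $\rho_e$ has eigenvalues $p_i$, the trace is thus the second elementary symmetric polynomial in the numbers $p_ip_j$ with $i<j$.

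Let $s$ be the sum of the monomials $p_i^2p_jp_{j'}$ over $j<j'$ and $i\notin\{j,j'\}$. Then the trace equals $s+3\sigma_4(\rho_e)$. On the other hand,
$$\sigma_3(\rho_e)=\sigma_1(\rho_e)\sigma_3(\rho_e)=s+4\sigma_4(\rho_e).$$
So the rejection probability lies between $\frac34\sigma_3(\rho_e)$ and $\sigma_3(\rho_e)$. It is zero on $\mathsf{TTNS}(G,2)$. By Lemma 2.3, its average over $e$ is $\Omega(\varepsilon^4/n^2)$ on $\varepsilon$-far states. Repetition gives the claim.

For the second item, choose a random edge $e$ and a random $g\in\mathfrak S_{r+1}$. Each site in $L_e$ measures in an eigenbasis of the unitary $W_g$. Multiply the reported eigenvalues together, multiply by $\operatorname{sgn}(g)$, and take the real part. This number lies in $[-1,1]$ and has mean
$$\mathbb E_{e,g}\operatorname{sgn}(g)\operatorname{Tr}\big(W_g\rho_e^{\otimes(r+1)}\big)=\mathbb E_e\,\sigma_{r+1}(\rho_e).$$
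The mean is zero on $\mathsf{TTNS}(G,r)$ and at least $\mu_r$ on $\varepsilon$-far states. By Hoeffding's inequality, $O(\mu_r^{-2})$ rounds distinguish the two cases. ∎

**Remark 5.1.** The projector in the first test vanishes on $(\mathbb C^2)^{\otimes4}$. This is a linear relation among the eight permutations in $BA$, for $A=\langle(12),(34)\rangle$ and $B=\langle\tau\rangle$. Lemma 4.6 shows that no relation of this kind exists in dimension $36$, for any two abelian groups and any number of copies.

## References

[AB26] O. Akresh and J. Beckey. Tight bounds for purity and product testing from partial transposition. arXiv:2608.27217.

[BCS+25] J. Beckey, L. Coffman, A. Shlosberg, L. Schatzki, and F. Leditzky. Product testing with single-copy measurements. arXiv:2510.07820.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.* 47 (1993).

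[BRS07] S. D. Bartlett, T. Rudolph, and R. W. Spekkens. Reference frames, superselection rules, and quantum information. *Rev. Mod. Phys.* 79 (2007).

[CWZ24] K. Chen, Q. Wang, and Z. Zhang. Local test for unitarily invariant properties of bipartite quantum states. arXiv:2404.04599.

[DK14] J. Draisma and J. Kuttler. Bounded-rank tensors are defined in bounded degree. *Duke Math. J.* 163 (2014).

[DPSZ12] A. J. Daley, H. Pichler, J. Schachenmayer, and P. Zoller. Measuring entanglement growth in quench dynamics of bosons in an optical lattice. *Phys. Rev. Lett.* 109 (2012).

[EAO+02] A. K. Ekert, C. M. Alves, D. K. L. Oi, M. Horodecki, P. Horodecki, and L. C. Kwek. Direct estimations of linear and nonlinear functionals of a quantum state. *Phys. Rev. Lett.* 88 (2002).

[Hac19] W. Hackbusch. *Tensor Spaces and Numerical Tensor Calculus*, 2nd ed. Springer, 2019.

[HM13] A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM* 60 (2013).

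[LL24] B. Lovitz and A. Lowe. Nearly tight bounds for testing tree tensor network states. arXiv:2410.21417.

[LP23] B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* 11 (2023).

[OW15] R. O'Donnell and J. Wright. Quantum spectrum testing. *STOC* 2015.

[SW22] M. Soleimanifar and J. Wright. Testing matrix product states. *SODA* 2022.

[Wan26] Q. Wang. A unified complexity framework for quantum property testing. arXiv:2608.02600.
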